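# A Power Gain in Kernel Bias Forces Hilbert-Valued Functional Data onto Finite-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear smoothing is used to remove a first order bias which, for classical designs, appears only at the boundary. We ask where this bias can be absent when the covariate has an arbitrary law on a separable Hilbert space and the kernel is $(1-u^2)_+^p$. Fix $0<\alpha\le1$. Consider the curves at which the local constant estimator of the conditional distribution function has bias $O(h^{1+\alpha})$, as $h\to0$, in every smooth model. We prove that, up to a null set, these curves lie on countably many finite-dimensional manifolds of class $C^{1,\beta}$, for any $\beta<\alpha$, and that the law has a density there with respect to surface measure. No small ball, entropy, doubling or dimension hypothesis is made. A converse holds up to approximation in total variation. If the local mean shift is merely $o(h)$ the conclusion fails, but a regularly varying small ball probability must then have an integer index at almost every such curve.

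**Keywords:** functional data, ergodic data, local linear estimator, conditional distribution function, design bias, rectifiability.

**AMS Subject Classification:** 62G05; 62G08; 62R10; 28A75.

## 1 Introduction and motivations

The local linear method is a standard tool of functional data analysis, and its motivation comes from finite dimension. There, with a smooth positive design density, the local constant estimator has bias of order $h^2$ inside the support and of order $h$ at the boundary. A linear fit removes the latter term (Fan and Gijbels [11]). The picture is similar on a smooth manifold; see Bickel and Li [4], Cheng and Wu [7], and Coifman and Lafon [8].

For curves, Barrientos-Marin et al. [2] introduced a fit with one slope. Ayad et al. [1] applied it to the conditional distribution function (CDF) of ergodic data, with boundary bias as a main motivation. Both papers assume that small balls are nearly symmetric, and this hypothesis is still in use (Matsuoka and Torrent [16]). Fits with many slopes are studied by Berlinet et al. [3], Ferraty and Nagy [13] and Jirak et al. [14], while Ferraty et al. [12] give a first order bias expansion for the local constant estimator. Behind these works lies a basic question: *which functional designs have interior points, in the sense that the first order bias disappears?*

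We answer it almost everywhere, for Hilbert norms and the kernels $(1-u^2)_+^p$. Suppose that on some set of curves the bias gains a power of $h$, however small. Then the law on that set is a mixture of densities on finite-dimensional manifolds. Hence, for a design of infinite or non-integer local dimension, almost every curve behaves like a boundary point. Finiteness and integrality of the dimension, smoothness of the manifolds and absolute continuity are all conclusions.

The closest earlier results belong to geometric measure theory. Mattila [17] and Mattila and Preiss [18] studied measures whose balls have their barycentre at their centre. Mayboroda and Volberg [19] and Villa [22] characterized $k$-rectifiability by square functions of such first moments. Their conditions require less decay than ours. However, they work in $\mathbb R^d$, with $k$ given in advance and with hypotheses on the $k$-dimensional size of the measure. The density theorems of Marstrand [15] and Preiss [20] are also Euclidean, and fail in Hilbert space. To our knowledge, Theorem 1 is new even in $\mathbb R^d$.

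The proof compares the dimension with itself at two scales. The growth rate of the mass at scale $h$ bounds the number of directions that the data can occupy at a much smaller scale. That number in turn bounds the growth rate at the smaller scale. An information inequality makes it possible to start this comparison without any hypothesis on the law.

Section 2 defines the estimators and their bias. The results are stated in Section 3 and illustrated in Section 4. The proofs are in the Appendix.

## 2 The estimators and their bias

Let $(X_i,Y_i)$ be a stationary ergodic process in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space with norm $|\cdot|$. Let $\mu$ be the law of $X_1$, and put
$$F^x(y)=\mathbb P(Y_1\le y\mid X_1=x),\qquad \phi_x(h)=\mu(B(x,h)).$$
Balls are closed, $y$ is fixed, and $x$ always belongs to the support of $\mu$. For a kernel $K$ supported by $[0,1]$, let $\mu_{x,h}$ be the probability measure proportional to $K(|z-x|/h)\,\mu(dz)$.

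By the ergodic theorem, for fixed $h$ the local constant estimator
$$\widetilde F^x(y)=\frac{\sum_{i\le n}K(|X_i-x|/h)\mathbf 1_{\{Y_i\le y\}}}{\sum_{i\le n}K(|X_i-x|/h)}$$
converges almost surely to $F^x(y)+B_h(x)$, where
$$B_h(x)=\int\big(F^z(y)-F^x(y)\big)\,\mu_{x,h}(dz).$$
We call $B_h(x)$ the bias. The model is *smooth* if $z\mapsto F^z(y)$ has a Lipschitz gradient. In that case
$$B_h(x)=\langle\nabla F^x(y),m_h(x)\rangle+O(h^2),\qquad m_h(x)=\int(z-x)\,\mu_{x,h}(dz). \tag{2.1}$$
The vector $m_h(x)$ is the *mean shift*, and $|m_h(x)|\le h$.

For $0<\alpha\le1$, let $\mathcal R_\alpha=\mathcal R_\alpha(\mu)$ be the set of $x$ such that $B_h(x)=O(h^{1+\alpha})$ as $h\to0$ in every smooth model. The constant may depend on $x$ and on the model. Then
$$\mathcal R_\alpha=\{x:\ |m_h(x)|=O(h^{1+\alpha})\}. \tag{2.2}$$
One inclusion follows from (2.1). For the other, take the model $Y=\langle\theta,X\rangle+\varepsilon$ with independent standard normal noise. It gives $\langle\theta,m_h(x)\rangle=O(h^{1+\alpha})$ for every $\theta$, and the Banach–Steinhaus theorem applies.

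The estimator of [1, 2] also fits a slope in a locating function $\rho=\rho(z,x)$ with $|\rho|\le C|z-x|$. Without smoothing in $y$, its bias is
$$B_h(x)-\frac{\operatorname{Cov}(F^\cdot(y),\rho)}{\operatorname{Var}\rho}\,\mathbb E\rho,$$
with moments taken under $\mu_{x,h}$. The local symmetry hypothesis (H7)(iii) of [1] says that
$$\epsilon_h:=h\,|\mathbb E\rho|/\mathbb E\rho^2\longrightarrow0. \tag{2.3}$$
Since $|\mathbb E\rho|\le C\epsilon_h(\mathbb E\rho^2)^{1/2}$, the two biases then differ by $O(\epsilon_hh)$. So wherever $\epsilon_h=O(h^\alpha)$, the set $\mathcal R_\alpha$ describes this local linear estimator as well.

## 3 Main results

### 3.1 Rigidity under a power gain

#### 3.1.1 Assumptions and notations

Only two assumptions are needed.

(H1) **On the functional space:** $\mathcal F$ is a real separable Hilbert space, and $\mu$ is any Borel probability measure on it.

(H2) **On the kernel:** $K(u)=(1-u^2)^p\mathbf 1_{[0,1]}(u)$ for some $p\ge0$.

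We write $\mathcal H^k$ for the $k$-dimensional Hausdorff measure and $C$ for generic constants. A *$C^{1,\beta}$ graph of dimension $k$* is a set $\{u+f(u):u\in V\}$, where $V$ is a subspace of finite dimension $k$ and $f:V\to V^\perp$ has a $\beta$-Hölder derivative. For $k=0$ it is a point.

A finite measure is *$C^{1,\beta}$-stratified* if it is a countable sum of measures, each having a density with respect to $\mathcal H^k$ on a $C^{1,\beta}$ graph of some dimension $k$. This property passes to countable mixtures and to absolutely continuous measures.

#### 3.1.2 Comments on the hypotheses

Hypothesis (H1) covers the usual semi-metrics based on $L^2$ norms of derivatives or on principal components, by replacing each curve with its derivative or its scores. Hypothesis (H2) covers the uniform, Epanechnikov, biweight and triweight kernels.

The quantifiers in $\mathcal R_\alpha$ are those of pointwise theory: the curve is fixed before the model, and $h$ tends to zero through all values. Theorem 1 says nothing about special bandwidth subsequences, or about the bias of one fixed model averaged over $x$.

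**Theorem 1.** *Assume (H1)–(H2) and let $0<\alpha\le1$. The restriction of $\mu$ to $\mathcal R_\alpha$ is $C^{1,\beta}$-stratified for every $\beta\in(0,\alpha)$. Moreover, for $\mu$-almost every $x\in\mathcal R_\alpha$ there is an integer $k\ge0$ such that $\phi_x(h)/h^k$ has a positive finite limit as $h\to0$.*

The proof uses an auxiliary Gaussian kernel. Put
$$G_h(x)=\int e^{-|z-x|^2/2h^2}\mu(dz),\qquad \psi_h(x)=-\log G_h(x).$$
Let $Z$ have the law $Q_{x,h}(dz)=e^{-|z-x|^2/2h^2}\mu(dz)/G_h(x)$, and set
$$U=\frac{Z-x}{h},\qquad a_h(x)=\mathbb EU,\qquad \Sigma_h(x)=\operatorname{Cov}U,\qquad D_h(x)=\mathbb E|U|^2.$$
Differentiation, and Jensen's inequality applied to $\mathbb Ee^{|U|^2/2}=1/G_h$, give
$$D_h=-h\,\partial_h\psi_h,\qquad \operatorname{tr}\Sigma_h\le D_h\le2\psi_h. \tag{3.1}$$
Thus $D_h(x)$ plays the role of a dimension at scale $h$.

Call a compact set $E$ *regular* if, uniformly in $x\in E$ as $h\to0$,
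$$\psi_h(x)\le h^{-o(1)},\qquad |a_h(x)|\le h^{\alpha-o(1)}.$$
Theorem 1 follows from Lemmas 1 and 3 below, and Lemma 2 is the main step towards Lemma 3. All three are stated under the assumptions of the theorem.

**Lemma 1.** *Up to a $\mu$-null set, $\mathcal R_\alpha$ is covered by countably many regular sets.*

**Lemma 2.** *Let $E$ be regular and $\gamma=\alpha/20$. For $\mu$-almost every $x\in E$ there are an integer $k=k(x)$ and a $k$-dimensional subspace $T_x$ such that:*

*(i) $D_h(x)\ge k-h^{\gamma/2}$ for all small $h$;*

*(ii) $\operatorname{dist}(x'-x,T_x)=o(|x'-x|)$ as $x'\to x$ in $E$.*

**Lemma 3.** *If $E$ is regular, then $\mu|_E$ is $C^{1,\beta}$-stratified for every $\beta\in(0,\alpha)$, and $\phi_x(h)/h^{k(x)}$ has a positive finite limit for $\mu$-almost every $x\in E$.*

The next result is a converse. It shows that the smoothness exponent in Theorem 1 is the right one, apart from the endpoint $\beta=\alpha$, about which we make no claim.

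**Theorem 2.** *Assume (H1)–(H2) and let $0<\alpha\le1$. The following are equivalent:*

*(i) for every $\beta\in(0,\alpha)$, the law $\mu$ is $C^{1,\beta}$-stratified;*

*(ii) for every $\beta\in(0,\alpha)$, the law $\mu$ is a limit in total variation of laws $\nu$ with $\nu(\mathcal R_\beta(\nu))=1$.*

*Remark 1.* Theorem 1 also holds for $K(u)=e^{-u^2/2}$ when $\mathcal R_\alpha$ is defined by (2.2). Indeed, the kernel enters the proof only through inequality (A.1) for small $h$, which is then immediate. In this case $m_h=h^2\nabla\log G_h$. Consequently, if the normalized graph Laplacian $h^{-2}\big(\int g\,dQ_{x,h}-g(x)\big)$ stays bounded, at almost every $x$, for all continuous linear $g$, then $\mu$ is $C^{1,\beta}$-stratified for all $\beta<1$. In this sense the manifold hypothesis in [8] is necessary.

### 3.2 Integer dimension under local symmetry

Asymptotic normality is usually obtained by assuming that $\phi_x(th)/\phi_x(h)$ converges [1, 12]. We consider two conditions at a point $x$.

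(B1) There is $\tau(x)\in[0,\infty)$ such that $\phi_x(th)/\phi_x(h)\to t^{\tau(x)}$ as $h\to0$, for all $t>0$.

(B2) $|m_h(x)|=o(h)$.

For the uniform kernel, (B2) holds as soon as (2.3) holds uniformly over the locating functions $\langle\theta,z-x\rangle$ with $|\theta|=1$. Condition (B1) alone allows every index $\tau\ge1$, because an interval with the metric $|s-t|^{1/\tau}$ embeds isometrically in a Hilbert space.

**Theorem 3.** *Under (H1)–(H2), $\tau(x)$ is an integer for $\mu$-almost every $x$ satisfying (B1) and (B2).*

## 4 On some examples

**Infinite-dimensional and fractal designs.** Suppose that, for arbitrarily large $d$, some $d$-dimensional projection of $X$ has a Lebesgue density. Then $\mu$ gives no mass to any finite-dimensional $C^1$ graph, so $\mu(\mathcal R_\alpha)=0$ for every $\alpha$. The scores need not be independent or Gaussian. The same conclusion holds if, at almost every $x$, $\log\phi_x(h)/\log h$ fails to converge to an integer.

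**A power gain cannot be replaced by $o(h)$.** Let $X=\sum_j\ell_j\xi_je_j$, where $(e_j)$ is orthonormal, $\ell_j=(j!)^{-4}$, and the $\xi_j$ are independent and uniform on $[-1,1]$. By the preceding paragraph, $\mu$ charges no graph.

For almost every $x$, the corresponding scores satisfy $1-|\xi_j|\ge c(x)j^{-2}$ for all $j$. Let $(d+1)\ell_{d+1}\le h\le d\ell_d$ with $d$ large. The first $d-1$ coordinates of $m_h(x)$ vanish by symmetry, and those beyond the $d$-th contribute $O(h/d)$. Given the later coordinates, the $d$-th coordinate of $z-x$ has under $\mu_{x,h}$ a density proportional to $(h'^2-s^2)_+^{p+(d-1)/2}$, with $h'\le h$, on an interval containing $0$. Its mean is therefore at most $h/\sqrt d$ in absolute value. Hence (B2) holds almost everywhere.

**What a linear fit gains.** On singular designs in a finite-dimensional span, the linear fit does remove the first order term.

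**Proposition 1.** *Assume (H2), a smooth model, and that $\mu$ is carried by a subspace of finite dimension $d$. Let $\ell_{x,h}$ be an affine least squares fit of $z\mapsto F^z(y)$ under $\mu_{x,h}$. Then, for $\mu$-almost every $x$,*
$$\ell_{x,h}(x)-F^x(y)=O\big(h^2\log^2(1/h)\big).$$

Take such a law with non-integer local dimension. At almost every $x$, the directions $\theta$ with $\langle\theta,m_h(x)\rangle=O(h^{1+\alpha})$ form a proper subspace. By Fubini's theorem, for Lebesgue almost every $\theta$ the single model $Y=\langle\theta,X\rangle+\varepsilon$ separates the two methods. At almost every curve the local constant bias gains no power of $h$, while the local linear bias is $O(h^2\log^2(1/h))$.

## Appendix

### A.1 Preliminary technical lemmas

**Lemma A.1.** *Let $W$ be a Gamma variable with shape $p+1$ and unit scale, independent of $U$, and let $R=h(|U|^2+2W)^{1/2}$. Then $h\,a_h(x)=\mathbb E\,m_R(x)$. In particular, if $|m_r(x)|\le Ar^{1+\alpha}$ for all $r>0$, then*
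$$|a_h(x)|\le Ah^\alpha\big(D_h(x)+2p+2\big)^{(1+\alpha)/2}. \tag{A.1}$$

**Lemma A.2.** *Fix $x$ and $h$, and put $\omega=1+\log\big(G_{2h}(x)/G_h(x)\big)\le1+\psi_h(x)$.*

*(i) The map $M(v)=v+a_h(x+hv)$ is smooth and $M'(0)=\Sigma_h(x)$. Moreover, $\|M^{(j)}(v)\|\le C_j\,\omega^{(j+1)/2}$ for $|v|\le1$, with absolute constants $C_j$.*

*(ii) For $0<\delta<1$ there is a subspace $V$ with $\dim V\le D_h(x)/(1-\delta)$ such that, for $|x'-x|\le h$,*
$$\operatorname{dist}(x'-x,V)\le\frac1\delta\Big(h|a_h(x)|+h|a_h(x')|+C\omega^{3/2}\frac{|x'-x|^2}{h}\Big).$$

**Lemma A.3.** *The function $\phi_x$ is regularly varying at $0$ with index $\tau\ge0$ if and only if $h\mapsto G_h(x)$ is. In that case $G_h(x)/\phi_x(h)$ has a positive finite limit, $D_h(x)\to\tau$, and $\omega$ stays bounded.*

*Proof of Lemma A.1.* With respect to $\mu(dz)\,dr$, the pair $(Z,R)$ has density proportional to
$$(r^2-|z-x|^2)^p\,\mathbf 1_{\{|z-x|\le r\}}\;re^{-r^2/2h^2}.$$
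Given $R=r$, the law of $Z$ is therefore $\mu_{x,r}$. This proves the identity. Jensen's inequality and $\mathbb ER^2=h^2(D_h+2p+2)$ give (A.1). □

*Proof of Lemma A.2.* We have $M(v)=\mathbb E[Ue^{\langle v,U\rangle}]/\mathbb Ee^{\langle v,U\rangle}$. As in Tweedie's formula [10], the derivatives of $M$ are the cumulants of $U$ under the tilted law $\mathbb P_v$. Hence $M'(0)=\Sigma_h(x)$ and $\|M^{(j)}(v)\|\le C_j\mathbb E_v|U|^{j+1}$.

Now $\mathbb Ee^{3|U|^2/8}=e^{\omega-1}$, so $|a_h(x)|^2\le8\omega/3$. For $|v|\le1$ we have $\langle v,U\rangle\le2+|U|^2/8$ and $\mathbb Ee^{\langle v,U\rangle}\ge e^{-|a_h(x)|}$. Thus $\mathbb E_ve^{|U|^2/4}\le e^{C\omega}$, which proves (i).

Taylor's formula at $v=(x'-x)/h$ bounds $|(I-\Sigma_h(x))(x'-x)|$ by the bracket in (ii). Let $V$ be spanned by the eigenvectors of $\Sigma_h(x)$ with eigenvalue above $1-\delta$. The trace bound in (3.1) controls $\dim V$, and $I-\Sigma_h(x)\ge\delta$ on the invariant subspace $V^\perp$. This proves (ii). □

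*Proof of Lemma A.3.* The number $G_h(x)$ is the Laplace transform of the law of $|X-x|^2$ at $1/(2h^2)$. The equivalence and the limit of the ratio are therefore Karamata's Tauberian theorem [5, §1.7].

The convex functions $s\mapsto\log(G_{h/\sqrt s}/G_h)$ converge to $-(\tau/2)\log s$. So their derivatives at $s=1$, which equal $-D_h/2$, converge to $-\tau/2$. Finally, $\omega\to1+\tau\log2$. □

### A.2 Proofs of main results

*Proof of Lemma 1.* By (2.2), $\mathcal R_\alpha$ is the union over integers $A$ of the sets on which $|m_r|\le Ar^{1+\alpha}$ for all $r>0$. These sets are Borel, since $m_r$ is right-continuous in $r$. Let $E_0$ be a compact subset of one of them. It suffices to find regular subsets of $E_0$ of nearly full measure.

Take $h_0$ small, depending on $A,p,\alpha$, and put $h_{j+1}=h_j^{1+\alpha/2}$. We construct decreasing Borel sets $E_j$ and numbers $n_j\ge1$ such that $E_j$ has a partition into at most $e^{n_j}$ Borel cells of diameter at most $h_j$. By compactness, every large $n_0$ will do.

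Given $E_j$, obtain $E_{j+1}$ by deleting the cells of mass below $e^{-2n_j}$. The deleted mass is at most $e^{-n_j}$. Put $\sigma^2=h_j^2/n_j$. For $x\in E_{j+1}$ we have $\phi_x(h_j)\ge e^{-2n_j}$, hence $\psi_\sigma(x)\le5n_j/2$. By (3.1) and (A.1), a variable $Z$ of law $Q_{x,\sigma}$ satisfies
$$\mathbb E|Z-x|^2\le5h_j^2,\qquad|\mathbb EZ-x|\le A(7+2p)h_j^{1+\alpha}\le h_{j+1}/100. \tag{A.2}$$

Let $h_{j+1}\le r\le h_j$. Consider a subset of $E_{j+1}$ of diameter at most $r$, and points $x_1,\dots,x_N$ in it at mutual distances above $r/4$. Write $Q_s=Q_{x_s,\sigma}$. The log-likelihood ratio of $Q_s$ to $Q_t$ is $\langle z,x_s-x_t\rangle/\sigma^2$ plus a constant. The Kullback–Leibler divergences therefore satisfy
$$\mathrm{KL}(Q_s,Q_t)+\mathrm{KL}(Q_t,Q_s)=\frac{\langle x_s-x_t,\mathbb E_sZ-\mathbb E_tZ\rangle}{\sigma^2}\le\frac{2r^2}{\sigma^2}.$$

Draw $T=\lceil1000h_j^2/r^2\rceil$ independent observations from $Q_s$. By (A.2) and Markov's inequality, their average is within $r/8$ of $x_s$ with probability at least $1/2$, and in that case it identifies $s$. Fano's inequality [9] gives
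$$\tfrac12\log N\le2Tr^2/\sigma^2+\log2\le Cn_j.$$
Taking a maximal separated family, we can thus split the subset into at most $e^{Cn_j}$ pieces of diameter at most $r/2$.

Repeating this $O(\log(1/h_j))$ times gives the required partition of $E_{j+1}$, with
$$n_{j+1}=Cn_j\log(1/h_j)\ge2n_j.$$
Hence $\log n_j=O(j^2)$, whereas $\log(1/h_j)$ grows geometrically. The total deleted mass is at most $2e^{-n_0}$, which is as small as we wish.

On $\bigcap_jE_j$, for $h_j<h\le h_{j-1}$, we have $\psi_h\le\frac12+2n_j\le h^{-o(1)}$. By (3.1) and (A.1), every compact subset of this intersection is regular. □

*Proof of Lemma 2.* Put
$$q=1+\gamma,\qquad r_i=\exp(-q^i),\qquad I_i=[r_{i+1},r_i],$$
so that $\int_{I_i}dh/h=\gamma q^i$. The choice $\gamma=\alpha/20$ ensures that
$$q^{10}<1+\alpha-\gamma,\qquad q^5(2-q^3)>1+\gamma. \tag{A.3}$$

*Step 1: growth of mass bounds the number of directions.* Let $x\in E$ and $h\in I_{i-7}\cup I_{i-6}$. Then $r_i=h^\kappa$ with $q^5\le\kappa\le q^7$. Apply Lemma A.2(ii) with $\delta=h^\gamma$. By regularity, for $x'\in E\cap B(x,r_i)$ the resulting distance bound is at most
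$$h^{1+\alpha-\gamma-o(1)}+h^{2\kappa-1-\gamma-o(1)}.$$
By (A.3), this is at most $h^{\kappa q^3}=r_{i+3}$ once $i\ge i_0$, where $i_0$ does not depend on $x$. Since $D_h(x)\le h^{-o(1)}$, we obtain a subspace $V$ with
$$\dim V\le D_h(x)+h^{\gamma/2},\qquad\sup_{x'\in E\cap B(x,r_i)}\operatorname{dist}(x'-x,V)\le r_{i+3}. \tag{A.4}$$

Let $k_i(x)$ be the least dimension of a subspace for which this supremum is at most $r_{i+1}/4$. Increasing $i_0$ if necessary, we have
$$k_{l+m}(x)\le D_h(x)+h^{\gamma/2}\qquad(l\ge i_0,\ h\in I_l,\ m=6,7). \tag{A.5}$$

*Step 2: the number of directions bounds growth of mass.* A volume estimate in a subspace of dimension $k_i(x)$ shows that $E\cap B(x,r_i)$ is covered by at most $(9r_i/r_{i+1})^{k_i(x)}$ sets of diameter at most $r_{i+1}$. We can therefore build nested finite Borel partitions $\mathcal P_i$ of $E$, for $i\ge i_0$, with two properties. Each cell $\Delta\in\mathcal P_i$ has diameter at most $r_i$, and it has at most $(9r_i/r_{i+1})^{\min_\Delta k_i}$ children.

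Share a unit weight equally among the cells of $\mathcal P_{i_0}$, and then share each cell's weight equally among its children. The cells of $\mathcal P_j$ whose $\mu$-mass is below $j^{-2}$ times their weight have total mass at most $j^{-2}$. By the Borel–Cantelli lemma, almost every $x\in E$ lies in only finitely many such cells.

Fix such an $x$; constants may now depend on it. The cell of $\mathcal P_j$ containing $x$ lies in $B(x,r_j)$. Writing $S_j=\sum_{i_0\le i<j}k_i\gamma q^i$, we get
$$\psi_{r_j}(x)\le S_j+\log9\sum_{i_0\le i<j}k_i+O(\log j). \tag{A.6}$$

*Step 3: the dimension stabilizes.* Integrating (A.5) and using (3.1) gives
$$\psi_{r_j}(x)\ge\sum_{i_0\le l<j}k_{l+m}\gamma q^l-O(1)=q^{-m}S_{j+m}-O(1),\qquad m=6,7.$$
Put $u_j=S_j/q^j$ and $u_j^*=1+\max_{i_0\le i\le j}u_i$. Since $k_i\le qu_{i+1}/\gamma$, comparison with (A.6) yields
$$u_{j+m}\le u_j+Cjq^{-j}u_j^*,\qquad m=6,7. \tag{A.7}$$
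In particular $u^*_{j+6}\le(1+Cjq^{-j})u^*_{j+5}$, so $(u_j^*)$ is bounded.

Every large integer is a sum of sixes and sevens. Iterating (A.7) therefore gives
$$\limsup_iu_i\le u_j+C\sum_{i\ge j}iq^{-i}$$
for every $j\ge i_0$. Thus $(u_j)$ converges. The integers $k_j=(qu_{j+1}-u_j)/\gamma$ then converge too, so they are eventually equal to some $k$. Assertion (i) follows from (A.5).

*Step 4: the tangent space.* By (i), (3.1) and (A.6),
$$kq^j-O(1)\le\psi_{r_j}(x)\le kq^j+O(j).$$
Hence $\int_{I_l}(D_h-k)\,dh/h=O(l)$. For large $l$, the interval $I_l$ must then contain an $h$ with $D_h(x)<k+1/2$. Using this $h$ in (A.4) gives, for every large $i$, a subspace $V_i$ of dimension at most $k$ that achieves the precision $r_{i+3}$. Its dimension is exactly $k$, because $k_i=k$. Let $P_i$ be the orthogonal projection on $V_i$.

Let $\mathcal W=(E\cap B(x,r_{i+1}))-x$. For each unit vector $e\in V_{i+1}$, some $w\in\mathcal W$ satisfies $|\langle w,e\rangle|\ge r_{i+2}/8$. Otherwise $\mathcal W$ would lie within $r_{i+2}/8+r_{i+4}\le r_{i+2}/4$ of $V_{i+1}\cap e^\perp$, contradicting $k_{i+1}=k$.

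By separation, the closed symmetric convex hull of $P_{i+1}\mathcal W$ contains the ball of radius $r_{i+2}/8$ in $V_{i+1}$. This hull lies within $2r_{i+3}$ of $V_i$. As the two subspaces have equal dimension,
$$\|P_{i+1}-P_i\|\le16\,r_{i+3}/r_{i+2}.$$
These bounds are summable, so $P_i$ converges in norm to the projection $P$ on a $k$-dimensional subspace $T_x$. If $x'\in E$ and $r_{i+1}<|x'-x|\le r_i$, then
$$\operatorname{dist}(x'-x,T_x)\le r_{i+3}+\|P_i-P\|\,|x'-x|=o(|x'-x|).$$
This proves (ii). □

*Proof of Lemma 3.* Consider the points $x$ given by Lemma 2. By (i) and (3.1), the function
$$h\mapsto\log\big(G_h(x)/h^k\big)+(2/\gamma)h^{\gamma/2}$$
is nondecreasing near $0$. So $G_h(x)/h^k$ has a finite limit, and $\phi_x(h)\le e^{1/2}G_h(x)=O(h^k)$.

If $k=0$, then $x$ is isolated in $E$ by (ii). There are countably many such points, and almost all of them are atoms. We may therefore fix $k\ge1$ and consider only points with $k(x)=k$.

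*Step 1: Lipschitz graphs.* Let $V$ run through a countable dense family of $k$-dimensional subspaces, and let $P,P^\perp$ be the projections on $V,V^\perp$. Put $\eta=1/(2\sqrt k)$. For an integer $l$, consider the closed set of $x\in E$ such that $\phi_x(h)\le lh^k$ for all $h>0$ and
$$|P^\perp(x'-x)|\le\eta|P(x'-x)|\qquad(x'\in E,\ |x'-x|<1/l).$$
By (ii), these sets cover the points under consideration. Cover each of them by finitely many compact subsets of diameter below $1/l$. Each subset is a graph
$$\Gamma=\{u+f(u):u\in\mathcal A\},$$
with $\mathcal A\subset V$ compact and $f$ an $\eta$-Lipschitz map. The bound on $\phi_x$ gives $\mu|_\Gamma\ll\mathcal H^k$.

*Step 2: densities.* Apply Lebesgue's differentiation theorem in $V$. For $\mu$-almost every $x\in\Gamma$, the point $u_0=Px$ is a density point of $\mathcal A$, and $\liminf_{h\to0}\phi_x(h)/h^k>0$. The limit of $G_h(x)/h^k$ is therefore positive. By Lemma A.3, $\phi_x(h)/h^k$ has a positive finite limit, $D_h(x)\to k$, and $\omega$ is bounded.

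Also, $\mu(B(x,h)\setminus\Gamma)=o(h^k)$ for almost every $x\in\Gamma$. Indeed, consider the subset of $\Gamma$ where the upper limit of the ratio exceeds $t>0$. By the $5r$-covering lemma, its $\mathcal H^k$-measure is at most $C\mu(O\setminus\Gamma)/t$ for every open $O\supset\Gamma$, and hence is zero.

For such $x$, dominated convergence shows that the mass outside $\Gamma$ contributes $o(1)$ to $\mathbb E|U|^2$. Thus, for small $h$,
$$\|P^\perp\Sigma_h(x)P^\perp\|\le\mathbb E|P^\perp U|^2\le\eta^2D_h(x)+o(1)\le\tfrac12. \tag{A.8}$$

*Step 3: polynomial approximation.* Fix such an $x$. For $u\in V$ and $v\in V^\perp$, put
$$\Theta_h(u,v)=P^\perp\big(a_h(x+hu+hv)-a_h(x)\big).$$
By Lemma A.2(i), each derivative of $\Theta_h$ is bounded on the unit ball, uniformly in small $h$. By (A.8), $\partial_v\Theta_h(0)$ has an inverse of norm at most $2$.

Apply the inverse function theorem to $(u,v)\mapsto(u,\Theta_h(u,v))$. It gives $v=\chi_h(u,\Theta_h(u,v))$ near $0$, where the neighbourhoods and the bounds on each derivative of $\chi_h$ do not depend on $h$. If $x+hu+hv\in\Gamma$, then $|v|\le|u|$, and regularity gives $|\Theta_h(u,v)|\le h^{\alpha-o(1)}$. For small $|u|$ we obtain
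$$v=\chi_h(u,0)+O(h^{\alpha-o(1)}).$$

Choose $\varepsilon>0$ with $(1+\varepsilon)(1+\beta)<1+\alpha$, and an integer $N\ge\alpha/\varepsilon$. Expand $\chi_h(\cdot,0)$ to order $N$ on $|u|\le h^\varepsilon$, and put $r=h^{1+\varepsilon}$. For every small $r$ this gives a polynomial $\pi_r$ of degree at most $N$ with
$$\sup_{\mathcal A\cap B(u_0,r)}|f-\pi_r|=O(r^{1+\beta}). \tag{A.9}$$

*Step 4: smoothness.* We use Campanato's argument [6]. The coefficients of a polynomial of degree at most $N$ on $V$ are bounded by $C(k,N)$ times its supremum on any subset of the unit ball having at least half its volume. This extends to $\mathcal F$-valued polynomials by applying linear functionals.

Since $u_0$ is a density point, (A.9) shows that the coefficients $c_j(r)$ of order $j$ of $\pi_r$ at $u_0$ satisfy
$$|c_j(r)-c_j(r/2)|=O(r^{1+\beta-j}).$$
Along dyadic $r$, the coefficients of orders $0$ and $1$ converge at this rate. Those of order $j\ge2$ are $O(r^{1+\beta-j})$, because $\beta<1$. Hence there is a linear map $L_{u_0}$ with
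$$|f(u)-f(u_0)-L_{u_0}(u-u_0)|\le C(u_0)|u-u_0|^{1+\beta},\qquad u\in\mathcal A. \tag{A.10}$$

Split the points $u_0$ into countably many sets such that, on each of them and for some integer $l$:

- the diameter is at most $1/l$;
- $C(u_0)+\|L_{u_0}\|\le l$;
- $\mathcal A$ fills at least half of $B(u_0,r)$ for all $r\le1/l$.

Take two points $u_0,u_1$ of one such set, at distance $r$. Their affine approximations differ by $O(r^{1+\beta})$ on $\mathcal A\cap B(u_0,r)$, so $\|L_{u_0}-L_{u_1}\|=O(r^\beta)$. This bound and (A.10) are the hypotheses of Whitney's extension theorem [21, Chapter VI], whose proof applies unchanged to Hilbert-valued maps. On each set, $f$ therefore agrees with a $C^{1,\beta}$ map from $V$ to $V^\perp$. Together with $\mu|_\Gamma\ll\mathcal H^k$, this completes the proof. □

*Proof of Theorem 2.* Assume (ii), and let $\beta<\beta'<\alpha$. Take $\nu_n\to\mu$ in total variation with $\nu_n(\mathcal R_{\beta'}(\nu_n))=1$. By Theorem 1, each $\nu_n$ is $C^{1,\beta}$-stratified. So is $\mu$, since $\mu\ll\sum_n2^{-n}\nu_n$.

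Assume (i), and fix $\beta<\alpha$. Remove from each graph the graphs of smaller dimension and the earlier graphs of the same dimension. Then $\mu$ is carried by disjoint pieces of graphs, with a density on each. At an arbitrarily small cost in total variation, keep finitely many pieces and shrink them to compact sets. Next, replace their densities, in graph coordinates, by nonnegative Lipschitz functions whose compact supports give disjoint pieces. Let $\nu$ be the normalized result.

Near $\nu$-almost every $x$, the law $\nu$ is the image of $g(w)\,dw$ on $\mathbb R^k$ under a graph parametrization
$$z(w)=x+Tw+O(|w|^{1+\beta}).$$
Here $T$ is linear and injective, $g$ is Lipschitz, and $g(0)>0$. The denominator of $m_h(x)$ is of order $h^k$.

Since $K$ is monotone, $K(|z(w)-x|/h)$ lies between the two functions $K((1\pm Ch^\beta)|Tw|/h)$, whose integrals differ by $O(h^{k+\beta})$. The numerator of $m_h(x)$ is thus
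$$g(0)\int Tw\,K(|Tw|/h)\,dw+O(h^{k+1+\beta}).$$
The integral vanishes by symmetry, so $x\in\mathcal R_\beta(\nu)$. □

*Proof of Theorem 3.* Under (B1), Lemma A.3 gives $D_h(x)\to\tau(x)$. In Lemma A.1, $\mathbb E(R/h)^2$ is then bounded. By (B2), $|m_R(x)|/R\le1$ tends to $0$ in probability. The Cauchy–Schwarz inequality gives $a_h(x)\to0$.

Suppose the theorem fails. By Egorov's theorem there are an integer $k$, a number $\varepsilon>0$ and a compact set $E$ of positive measure on which both convergences are uniform and
$$k+\varepsilon\le\tau\le k+1-\varepsilon.$$
By (3.1), $\omega$ is uniformly bounded on $E$ for small $h$.

Choose a fixed small $\delta$ in Lemma A.2(ii), so that $\dim V\le k$ for all $x\in E$ and small $h$. Let $\eta>0$ be small and put $r=\eta h$. For small $r$, the set $E\cap B(x,r)$ lies within $C\eta r$ of $x+V$, where $C$ does not depend on $\eta$. Every subset of $E$ of diameter at most $r$ can therefore be split into at most $(C/\eta)^k$ sets of diameter at most $C\eta r$. Iterating, and then letting $\eta\to0$, shows that $E$ has Hausdorff dimension at most $k$.

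On the other hand, (3.1) gives $\phi_x(h)\le e^{1/2}G_h(x)\le h^{k+\varepsilon/2}$ for all $x\in E$ and small $h$. This forces $\mu(E)=0$, a contradiction. □

*Proof of Proposition 1.* We work in $\mathbb R^d$. Let $\Delta_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Let $\kappa_j(x)$ be the sum of the squares, at $x$, of an orthonormal basis of the affine functions in $L^2(\mu(\cdot\mid\Delta_j(x)))$. For almost every $x$ and every affine $\ell$,
$$\ell(x)^2\le\kappa_j(x)\int\ell^2\,d\mu(\cdot\mid\Delta_j(x)).$$

We have $\int\kappa_j\,d\mu\le d+1$. By bounded overlap, the ratio $\phi_x(4\sqrt d\,2^{-j})/\mu(\Delta_j(x))$ also has a bounded $\mu$-integral. By the Borel–Cantelli lemma, both quantities are $O(j^2)$ almost everywhere.

Choose $j$ with $2\sqrt d\,2^{-j}\le h<4\sqrt d\,2^{-j}$. The kernel weight is at least $(3/4)^p$ on $\Delta_j(x)$, so
$$|\ell(x)|\le C(x)\,j^2\,\|\ell\|_{L^2(\mu_{x,h})}.$$
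Apply this to $\ell_{x,h}$ minus the first order Taylor polynomial of $F^\cdot(y)$ at $x$. This difference is the orthogonal projection of the Taylor remainder on the affine functions, so its norm is $O(h^2)$. □
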